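\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{\Large \sc The Redundancy of Query Matrices for Modular Hamming and Overlap Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
{\em
An unknown binary $n$-vector is to be recovered from its inner products, reduced modulo $q$, with $m$ binary queries fixed in advance. How close can $n$ come to the counting bound $m\log_2 q$? For $q$ a power of two, Vaishampayan's query matrices come within $O(\sqrt m)$ bits. We prove that $(m+1)2^n\le q^m$ for every even $q\ge4$. For $q=4$ this gives the exact answer for every $m$: the largest $n$ is $2m-\lceil\log_2(m+1)\rceil$. For Hamming distances reduced modulo $8$, the largest $n$ is exactly $2m-1-\lceil\log_2m\rceil$. For fixed $q=2^s$, classical coin weighing matrices come within $O((\log m)^{s-1})$ bits of the counting bound. We lower this exponent for every $s\ge3$, and reduce it to $O(\log s/\log\log s)$ for large $s$.
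}

\section{Introduction}
\label{sec-intro}
Let $x$ be an unknown binary $n$-vector. Given a binary query $y$, the overlap oracle reports $\sum_i x_iy_i$ and the Hamming oracle reports the distance $d(x,y)$. We study these oracles when only a residue of each answer is reported. All queries are non-adaptive, and $\log$ denotes the logarithm to base two. Since $m$ answers modulo $q$ take at most $q^m$ values, they can determine $x$ only if $n\le m\log q$. Our figure of merit is the {\it redundancy} $m\log q-n$.

The problem comes from a paper of Vaishampayan~\cite{Vai}, who used block designs to build query matrices with $m/n$ arbitrarily small. The induction in that paper proves more than is needed for that purpose. By~\cite[Thm.~6]{Vai}, the matrix of level $s-1$ determines $x$ from overlaps modulo $q=2^s$, and its redundancy is of order $\sqrt m$ for fixed $q$. We ask how small the redundancy can be made.

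Without a modulus this is the coin weighing problem, for which $(2+o(1))n/\log n$ queries are necessary~\cite{ER} and sufficient~\cite{Lin65,CM}. Keeping at most $s$ columns from each block of Lindstr\"om's matrices~\cite{Lin65,Lin71} gives redundancy $O((\log m)^{s-1})$ modulo $2^s$. We regard this as known, and it is the bound we compare against. In the other direction, Haj\'os's theorem~\cite{Haj} shows that the redundancy is not zero for $q=2^s\ge4$, because no binary column has order two. We know of no earlier lower bound that grows with $m$ for a fixed even modulus. For $q=2^s$ such a bound has to use the fact that queries are binary, since matrices over $\Z_q$ meet the counting bound (see~\cite{MOS}). Related work includes binary parity check matrices modulo a prime, studied up to constant factors in~\cite{BM}, and quantum algorithms for modular Hamming oracles~\cite{HM,MP}.

Our first result is that the redundancy of the overlap oracle is at least $\log(m+1)$ for every even $q\ge4$. It follows that the truncated Lindstr\"om matrices are optimal modulo $4$ for every $m$. A variant of the argument solves the problem exactly for the Hamming oracle modulo $8$.

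Our second result is that the order $(\log m)^{s-1}$ is not optimal for any higher power of two. For fixed $q=2^s\ge8$ the exponent can be lowered to $\log_3(3(q+2)/4)$. As $s\to\infty$ it can be lowered to $(3+o(1))\log s/\log\log s$. The constants in these bounds depend on $q$, and for $q\ge8$ a gap to the lower bound remains.

Sec.~\ref{sec-prelim} fixes notation. The lower bounds are proved in Sec.~\ref{sec-lower} and matched for $q=4$ in Sec.~\ref{sec-four}. Sec.~\ref{sec-back} develops tools for higher moduli, which are applied to designs in Sec.~\ref{sec-design} and to tensors in Sec.~\ref{sec-tensor}. Decoding is treated in Sec.~\ref{sec-decoding} and the upper bounds are derived in Sec.~\ref{sec-achievable}. Examples and conclusions follow in Secs.~\ref{sec-examples} and~\ref{sec-conclusions}.

\section{Preliminaries}
\label{sec-prelim}
The queries are the rows of a binary $(m,n)$ matrix $Q$, whose transpose is $Q^{tr}$. We write $w(z)$ for the number of nonzero entries of $z$, and $\Sigma z$ for the sum of its entries. The unit vector at position $p$ is $e_p$. The bracket $[\,\cdot\,]$ around a statement is $1$ if the statement is true and $0$ otherwise.

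\begin{definition}
A binary matrix $Q$ is uniquely identifying modulo $q$ ($q$-UI) if $Qz\not\equiv0\pmod q$ for every nonzero $z\in\{-1,0,1\}^n$.
\end{definition}
This says that $Qx \bmod q$ determines the binary vector $x$. Let $n_q(m)$ be the largest $n$ for which a $q$-UI matrix of size $(m,n)$ exists, with $n_q(0)=0$, and let
\[
\Delta_q(m)=m\log q-n_q(m).
\]
Let $h_{2q}(m)$ be the largest $n$ for which the Hamming distances modulo $2q$ to some $m$ queries determine every binary $n$-vector. The two oracles are linked by
\begin{equation}
d(x,y)=w(x)+w(y)-2y^{tr}x.
\label{eqn:dist}
\end{equation}

\begin{lemma}
\label{lem:transfer}
For $m\ge1$, $h_{2q}(m)\ge n_q(m-1)+1$.
\end{lemma}
\begin{IEEEproof}
Add a zero column and a zero row to a $q$-UI matrix with $m-1$ rows. The zero query gives $w(x)$ modulo $2q$. By (\ref{eqn:dist}) the other queries then give their overlaps modulo $q$. These determine all bits but the new one, which follows from the parity of $w(x)$.
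\end{IEEEproof}

\section{A Lower Bound on the Redundancy}
\label{sec-lower}
The rows of a query matrix are binary words in the code that they generate over $\Z_q$. We show that a matrix of small redundancy has few such words. The proof uses a nonnegative test function with restricted Fourier support, as in the bounds of Delsarte~\cite{Del} and Lov\'asz~\cite{Lov}. For $q=4$ it is close to the duality between cube packings and orthogonal exponentials described in~\cite{Kol}.

\begin{lemma}
\label{lem:fourier}
Let $q\ge4$ be even, $\eta=e^{\pi \sqrt{-1}/q}$ and $\theta=1/(2\cos(\pi/q))$. For a binary $(m,n)$ matrix $Q$, let $b(Q)$ be the number of $\xi\in\Z_q^m$ such that every entry of $Q^{tr}\xi$ is $0$ or $1$ modulo $q$. Then
\begin{equation}
b(Q)\,2^n\;\le\; q^m\sum_{\substack{z\in\{-1,0,1\}^n\\ Qz\equiv0 \ (\mathrm{mod}\ q)}}\theta^{w(z)}\eta^{-\Sigma z}.
\label{eqn:fourier}
\end{equation}
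\end{lemma}
\begin{IEEEproof}
For $c\in\Z_q$ put
\[
\phi(c)=1+\frac{\cos((2c-1)\pi/q)}{\cos(\pi/q)}=\sum_{z\in\{-1,0,1\}}\theta^{|z|}\eta^{(2c-1)z}.
\]
Then $\phi(0)=\phi(1)=2$. The angle $(2c-1)\pi/q$ is an odd multiple of $\pi/q$, while $\pi$ is an even multiple. Its cosine is therefore at least $-\cos(\pi/q)$, and $\phi\ge0$. Hence
\[
b(Q)\,2^n\le\sum_{\xi\in\Z_q^m}\prod_{j=1}^n\phi\big((Q^{tr}\xi)_j\big)
=\sum_{z\in\{-1,0,1\}^n}\theta^{w(z)}\eta^{-\Sigma z}\sum_{\xi\in\Z_q^m}\eta^{2\xi^{tr}Qz}.
\]
The inner sum is $q^m$ if $Qz\equiv0\pmod q$, and is zero otherwise.
\end{IEEEproof}

\begin{theorem}
\label{thm:overlap}
Let $q\ge4$ be even. Every $q$-UI matrix of size $(m,n)$ satisfies $(m+1)2^n\le q^m$. Thus $\Delta_q(m)\ge\log(m+1)$.
\end{theorem}
\begin{IEEEproof}
Only $z=0$ contributes to the sum in (\ref{eqn:fourier}). The vectors $\xi=0,e_1,\ldots,e_m$ show that $b(Q)\ge m+1$.
\end{IEEEproof}

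For the Hamming oracle other vectors $z$ may contribute, but all of them have a favorable sign.

\begin{theorem}
\label{thm:hamming}
Let $q\ge4$ be even. If the Hamming distances modulo $2q$ to $m\ge1$ fixed queries determine every binary $n$-vector, then $2m\cdot2^n\le q^m$.
\end{theorem}
\begin{IEEEproof}
Let the queries be $y_1,\ldots,y_m$. Adding $y_1$ modulo $2$ to the unknown vector and to all queries preserves distances, so we may assume $y_1=0$. Let $Q$ have the all-ones vector as its first row, followed by $y_2,\ldots,y_m$. The vectors $0$, $e_1$, $e_i$ and $e_1-e_i$, for $2\le i\le m$, show that $b(Q)\ge2m$.

Let $z\in\{-1,0,1\}^n$ be nonzero with $Qz\equiv0\pmod q$, and write $z=x-x'$ with $x,x'$ binary. By (\ref{eqn:dist}), for every $i$,
\[
d(x,y_i)-d(x',y_i)=\Sigma z-2y_i^{tr}z\equiv\Sigma z\pmod{2q}.
\]
The queries distinguish $x$ from $x'$, so $2q$ does not divide $\Sigma z$. The first row of $Q$ shows that $q$ does. Hence $\eta^{-\Sigma z}=-1$, and the sum in (\ref{eqn:fourier}) is at most $1$.
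\end{IEEEproof}

For odd $q\ge3$ the function $1+\cos(2\pi c/q)/\cos(\pi/q)$ is nonnegative. The same computation then gives $(1+1/\cos(\pi/q))^n\le q^m$ for a $q$-UI matrix, which is an instance of Lov\'asz's bound for odd cycles~\cite{Lov}. For a fixed odd modulus the redundancy is therefore linear in $m$.

\section{An Optimal Construction Modulo 4}
\label{sec-four}
The following matrix is Lindstr\"om's~\cite{Lin71}, with at most two columns kept from each block.

\begin{construction}
\label{con:four}
Identify each of $1,\ldots,m$ with the set of positions of the ones in its binary expansion. The resulting family $\mathcal F$ is closed under taking nonempty subsets, and it indexes the rows. For each $S\in\mathcal F$ take the column $u_S$ given by $u_S(S')=[S\subseteq S']$. If $|S|\ge2$ and $i,j$ are the two smallest elements of $S$, also take the column
\[
v_S=u_{S\setminus\{i\}}+u_{S\setminus\{j\}}-2u_S .
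\]
\end{construction}
A set contains both $S\setminus\{i\}$ and $S\setminus\{j\}$ exactly when it contains $S$, so $v_S$ is binary.

\begin{theorem}
\label{thm:exact}
For every $m\ge1$,
\[
n_4(m)=2m-\lceil\log(m+1)\rceil,\qquad h_8(m)=2m-1-\lceil\log m\rceil .
\]
\end{theorem}
\begin{IEEEproof}
The upper bounds are Thms.~\ref{thm:overlap} and~\ref{thm:hamming} with $q=4$.

The family $\mathcal F$ contains $\lceil\log(m+1)\rceil$ singletons, so Construction~\ref{con:four} has $2m-\lceil\log(m+1)\rceil$ columns. The $u_S$ form a triangular matrix with unit diagonal, and hence a basis of $\Z_4^m$. Consider $\sum\alpha_Su_S+\sum\beta_Sv_S$, where the coefficients lie in $\{-1,0,1\}$ and are not all zero. Put $\beta_S=0$ for singletons. Let $S$ be a largest set with $(\alpha_S,\beta_S)\ne(0,0)$. The coordinate of the sum along $u_S$ is $\alpha_S-2\beta_S$, which is nonzero modulo $4$. Thus the matrix is $4$-UI. The lower bound on $h_8(m)$ now follows from Lemma~\ref{lem:transfer}.
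\end{IEEEproof}

\section{Background for Higher Moduli}
\label{sec-back}
From here on $q=2^s$ with $s\ge2$. Rows are indexed by a finite set $P$, and a column is an integer function on $P$, read modulo $q$. We shall pay for a few initial columns, and choose each later column so that it exactly doubles the subgroup generated so far. Larger alphabets are needed at intermediate stages. Let $A_0=\{0,1\}$ and $A_{j+1}=A_j-A_j$, so that $A_j=\{-2^{j-1},\ldots,2^{j-1}\}$ for $j\ge1$.

\begin{definition}
A subgroup $H$ of $\Z_q^P$ is $A_j$-closed if it contains every $A_j$-valued vector $g$ for which $2g\in H$. A set of $A_j$-valued vectors is an $A_j$-seed set if no proper $A_j$-closed subgroup contains it. The least size of such a set for $|P|=m$ is $N_j(m)$.
\end{definition}
The unit vectors show that $N_j(m)\le m$.

\begin{construction}
\label{con:chain}
Given an $A_0$-seed set, build a list of columns, writing $H$ for the subgroup generated by the current list. First go through the seeds, appending each one that is not in $H$. Then, as long as there is a binary $g\notin H$ with $2g\in H$, append such a $g$.
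\end{construction}

\begin{lemma}
\label{lem:chain}
Construction~\ref{con:chain} gives a $q$-UI matrix, and $\Delta_q(m)\le(s-1)N_0(m)$.
\end{lemma}
\begin{IEEEproof}
A relation with coefficients $\pm1$ would put its last column in the subgroup generated by the earlier ones, so the matrix is $q$-UI. The final $H$ is $A_0$-closed and contains the seeds, so it has order $2^{sm}$. Each seed multiplies $|H|$ by at most $2^s$ and every other column multiplies it by $2$. With a smallest seed set this gives $sm\le n+(s-1)N_0(m)$.
\end{IEEEproof}

We use four rules. The last is a form of the doubling step of Cantor and Mills~\cite{CM}.

\begin{lemma}
\label{lem:rules}
Let $H$ be an $A_j$-closed subgroup of $\Z_q^P$.
\begin{itemize}
\item[(a)] Let $\pi:P\to Y$ be a map. If $H$ contains $g\circ\pi$ for all $g$ in an $A_j$-seed set for $Y$, then it contains $f\circ\pi$ for all $f\in\Z_q^Y$.
\item[(b)] Let $f\in\Z_q^P$. Suppose that for each $v\in\{1,2,4,\ldots,q/2\}$, one of $\pm vf$ is congruent modulo $H$ to an $A_j$-valued vector. Then $f\in H$.
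\item[(c)] $N_j(m)$ is nondecreasing in $m$.
\item[(d)] $N_j(2m)\le N_j(m)+N_{j+1}(m)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The subgroup $\{f:f\circ\pi\in H\}$ is $A_j$-closed and contains the seeds.

(b) Let $\pm vf\equiv g$ modulo $H$, with $g$ an $A_j$-valued vector. If $2vf\in H$ then $2g\in H$, so $g\in H$ and $vf\in H$. Start from $qf=0$ and descend.

(c) Restrict the seeds to $P'\subseteq P$. Take an $A_j$-closed subgroup of $\Z_q^{P'}$ that contains the restricted seeds. Its preimage under restriction is $A_j$-closed and contains the original seeds, so both subgroups are the full groups.

(d) Write vectors on two copies of $P$ as pairs. Take the seeds $(g,g)$, with $g$ in an $A_j$-seed set for $P$. For each member $f$ of an $A_{j+1}$-seed set, take also one $A_j$-valued pair $(u,u')$ with $u-u'=f$. Let $G$ be an $A_j$-closed subgroup containing these pairs. By (a) it contains all pairs $(u,u)$, so $G=\{(u,u'):u-u'\in G'\}$ for a subgroup $G'$. Suppose $f$ is $A_{j+1}$-valued and $2f\in G'$. Write $f=u-u'$ with $u,u'$ both $A_j$-valued. Then $2(u,u')\in G$, so $(u,u')\in G$ and $f\in G'$. Thus $G'$ is $A_{j+1}$-closed and contains a seed set, and $G$ is the full group.
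\end{IEEEproof}

Rules (c) and (d) give
\begin{equation}
N_j(2^k)\le1+kN_{j+1}(2^k).
\label{eqn:double}
\end{equation}
The all-ones vector $\mathbf 1$ is an $A_{s-1}$-seed set by (b), because $ve_p-(q/4)\mathbf 1$ is $A_{s-1}$-valued for $1\le v\le q/2$. So (\ref{eqn:double}) recovers the classical bound $\Delta_q(m)=O((\log m)^{s-1})$.

\section{An Iterated Construction from Designs}
\label{sec-design}
The matrices of~\cite{Vai} rest on the following fact. If two lines of a design share at most one point, then the sum of $v$ lines through $p$ is $ve_p$ plus a binary vector. In~\cite{Vai} every line adds to the redundancy. Here the lines are generated recursively, in two Reed--Solomon codes at once.

Let $P$ consist of the pairs $(x,y)\in\{0,1\}^k\times\{0,1\}^c$. Let $M(k,c)$ be the least number of binary vectors such that no proper $A_0$-closed subgroup contains both these vectors and all functions of $x$ alone. Clearly $M(k,c)\le2^{k+c}$. The proof of Lemma~\ref{lem:rules}(c) shows that $M$ is nondecreasing in $k$, and Lemma~\ref{lem:rules}(a) gives
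\begin{equation}
N_0(2^{k+c})\le N_0(2^k)+M(k,c).
\label{eqn:extend}
\end{equation}

\begin{lemma}
\label{lem:design}
For $k,c\ge s$, we have $M(3k,2c)\le(q/2+1)M(k,c)$.
\end{lemma}
\begin{IEEEproof}
View $x\in\{0,1\}^{3k}$ as a polynomial of degree at most two over $GF(2^k)$, and $y\in\{0,1\}^{2c}$ as a polynomial of degree at most one over $GF(2^c)$. Let $x_i$ and $y_i$, $1\le i\le q/2+1$, be their values at distinct points of the respective fields. Two different $x$'s agree in at most two positions, and two different $y$'s in at most one.

For each $i$, compose the $M(k,c)$ vectors of the smaller problem with the map $(x,y)\mapsto(x_i,y_i)$. Let $H$ be an $A_0$-closed subgroup containing the resulting vectors and all functions of $x$. As in Lemma~\ref{lem:rules}(a), $H$ contains every function of $(x_i,y_i)$, for each $i$.

Fix $p=(x^*,y^*)$ and let $1\le v\le q/2$. The vector
\[
\sum_{i=1}^v[y_i=y_i^*]-v\,[y=y^*]
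\]
is binary, so $[y=y^*]\in H$ by Lemma~\ref{lem:rules}(b). Next let $\mu(x)=\sum_{i=1}^{v+1}[x_i=x_i^*]$ and
\[
g=\sum_{i=1}^{v+1}[x_i=x_i^*][y_i=y_i^*]-[y=y^*]+[\mu(x)=0]-ve_p .
\]
All terms but the last lie in $H$. We check that $g$ is binary. If $y\ne y^*$, the sum is $0$ or $1$, and it is $0$ when $\mu(x)=0$. If $y=y^*$ and $x\ne x^*$, then $\mu(x)$ is $0$, $1$ or $2$, and $g$ is $0$, $0$ or $1$ respectively. At $p$ we have $g=0$. Lemma~\ref{lem:rules}(b) now gives $e_p\in H$ for every $p$.
\end{IEEEproof}

\section{A Construction from Tensors}
\label{sec-tensor}
Sec.~\ref{sec-design} needs about $v$ subproblems to produce $ve_p$ with a small error. We now show that a number polynomial in $\log v$ suffices, if an error of the same size is allowed.

\begin{theorem}
\label{thm:approx}
There is an absolute constant $C$ such that for all integers $a\ge1$ and $D\ge2$ there are an integer $T$, with $2\le T\le Ca^3D\log D$, and a positive multiple $L$ of $D$, with the following property. For every positive multiple $k$ of $L$ there are maps $\pi_1,\ldots,\pi_T:\{0,1\}^k\to\{0,1\}^{k/D}$ such that, for every $p\in\{0,1\}^k$ and every integer $v$ with $|v|\le2^a$, there are integer functions $f_1,\ldots,f_T$ satisfying
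\[
\Big|\,ve_p(x)-\sum_{l=1}^Tf_l(\pi_l(x))\Big|\le T\qquad\text{for all }x\in\{0,1\}^k .
\]
\end{theorem}

The maps will be the slices of a product of generic codes, a kind of code studied in~\cite{GHK}. We use the spread lemma of Alweiss, Lovett, Wu and Zhang~\cite{ALWZ}, in the form due to Rao and Tao that is recorded in~\cite[Thm.~3]{BCW}.

\begin{theorem}[\cite{BCW}]
\label{thm:spread}
There is a constant $B\ge1$ for which the following holds. Let $j\ge2$, $0<\delta,\epsilon\le1/2$ and $K\ge B\delta^{-1}\log(j/\epsilon)$. Let $\mathcal S$ be a family of at least $K^j$ subsets of size $j$ of a finite set, such that each nonempty set $\tau$ lies in at most $K^{j-|\tau|}$ members. If the elements are kept independently with probability $\delta$, then the kept set contains a member of $\mathcal S$ with probability greater than $1-\epsilon$.
\end{theorem}

Put $K=2BaD\log D$ and $t=\lceil8aK\rceil$. Let $F$ be a finite field of characteristic two. For each {\it direction} $b\in\{1,\ldots,a\}$ we will choose $t$ linear forms $\ell_{b,1},\ldots,\ell_{b,t}$ on $F^D$.

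For a set $I$ of directions, an {\it $I$-tensor} is an element of $W\otimes\bigotimes_{b\in I}F^D$, where $W$ is any finite-dimensional space over $F$. An {\it assignment on $J$}, for $J\subseteq I$, is a set $\sigma$ consisting of one pair $(b,i)$, $1\le i\le t$, for each $b\in J$. We obtain $x_\sigma$ from a tensor $x$ by applying $\ell_{b,i}$ to factor $b$, for each $(b,i)\in\sigma$. We call $\sigma$ a {\it minimal zero} of $x$ if $x_\sigma=0$ and $x_\tau\ne0$ for every proper subset $\tau$ of $\sigma$.

A family $\mathcal S$ of assignments on $J$ is {\it colorful} if the pairs $(b,i)$ can be colored with $1,\ldots,D$ so that every pattern in $\{1,\ldots,D\}^J$ appears on some member of $\mathcal S$.

\begin{lemma}
\label{lem:generic}
The field and the forms can be chosen, depending only on $a$ and $D$, so that a tensor $x$ is zero whenever $x_\sigma=0$ for all $\sigma$ in a colorful family.
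\end{lemma}
\begin{IEEEproof}
From a colorful family on $J$ select one member $\sigma$ for each pattern. The $D^{|J|}$ forms $\bigotimes_{(b,i)\in\sigma}\ell_{b,i}$ have a determinant that is a polynomial over $GF(2)$ in the coefficients of the $\ell_{b,i}$. It equals $1$ when each $\ell_{b,i}$ is the coordinate form given by the color of $(b,i)$, so it is a nonzero polynomial. There are finitely many families. Over a large enough $F$, some choice of coefficients therefore makes all these determinants nonzero. For every colorful family the selected forms are then a basis of the dual of $\bigotimes_{b\in J}F^D$, and the claim follows.
\end{IEEEproof}

Fix such a choice. The next argument follows the counting of minterms in Razborov's approximation method; see~\cite{CKR} for a version based on the spread lemma.

\begin{lemma}
\label{lem:minimal}
A nonzero $I$-tensor has fewer than $K^{|J|}$ minimal zeros on any nonempty $J\subseteq I$.
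\end{lemma}
\begin{IEEEproof}
We use induction on $j=|J|$. For $j=1$, any $D$ distinct assignments form a colorful family, so there are fewer than $D\le K$ zeros.

Let $j\ge2$, and suppose the family $\mathcal S$ of minimal zeros of $x$ on $J$ has at least $K^j$ members. If $\tau$ is a nonempty proper subset of $\sigma\in\mathcal S$, then $x_\tau\ne0$ and $\sigma\setminus\tau$ is a minimal zero of $x_\tau$. By induction at most $K^{j-|\tau|}$ members contain $\tau$, and this is trivially true when $|\tau|=j$. Since $\log(jD^j)\le2a\log D$, Thm.~\ref{thm:spread} applies with $\delta=1/D$ and $\epsilon=D^{-j}$.

Color the pairs independently and uniformly. For a fixed pattern $(c_b)_{b\in J}$, keep $(b,i)$ when its color is $c_b$. Each pair is kept independently with probability $1/D$, so the pattern is missing from $\mathcal S$ with probability less than $D^{-j}$. Hence some coloring shows all $D^j$ patterns. Lemma~\ref{lem:generic} gives $x=0$, a contradiction.
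\end{IEEEproof}

For an $I$-tensor $x$ and an assignment $\lambda$ on $I$, define
\[
\chi(x,\lambda)=\sum_{\sigma\subseteq\lambda}(-1)^{|\sigma|}\,[x_\sigma=0].
\]

\begin{lemma}
\label{lem:euler}
If $\lambda$ is a uniformly random assignment on $I$, then $\mathbb E|\chi(x,\lambda)|\le2^{-|I|}$ for every $I$-tensor $x$.
\end{lemma}
\begin{IEEEproof}
We use induction on $r=|I|$. The case $r=0$ is clear, so let $r\ge1$. If $x=0$ the alternating sum vanishes. If $x\ne0$, then $\chi(x,\lambda)=0$ unless $\lambda$ contains a minimal zero $\tau$, which is an assignment on some nonempty $J$. In that case
\[
\chi(x,\lambda)=\sum_{\sigma\subseteq\tau}(-1)^{|\sigma|}\chi(x_\sigma,\lambda\setminus\tau).
\]
Here $x_\sigma$ is viewed as an $(I\setminus J)$-tensor, its remaining factors from $J$ being absorbed into $W$.

A given $\tau$ of size $j$ lies in $\lambda$ with probability $t^{-j}$, and conditionally on this event $\lambda\setminus\tau$ is uniform. Summing over all minimal zeros, and using Lemma~\ref{lem:minimal} and the induction hypothesis, we get
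\[
\mathbb E|\chi(x,\lambda)|\le\sum_{j=1}^r\binom rj\Big(\frac Kt\Big)^j2^j\,2^{-(r-j)}
\le2^{-r}\sum_{j\ge1}\Big(\frac{4aK}t\Big)^j\le2^{-r}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:approx}]
Let $T=at$ and $L=D^a\log|F|$. Identify $\{0,1\}^k$ with $W\otimes(F^D)^{\otimes a}$, where $\dim W=k/L$. The maps $\pi_l$ are the $T$ slices $x\mapsto x_{\{(b,i)\}}$, each of which has $k/D$ bits. They are linear, so by translation it is enough to treat $p=0$.

In $\mathbb E\,\chi(x,\lambda)$ the empty assignment contributes $[x=0]$. Every other term is a multiple of $[x_\sigma=0]$ with $\sigma$ nonempty, and is therefore a function of a single slice. By Lemma~\ref{lem:euler} there are real functions $F_l$ with
\[
\Big|[x=0]-\sum_{l=1}^TF_l(\pi_l(x))\Big|\le2^{-a}\qquad\text{for all }x.
\]
Let $f_l$ be $vF_l$ rounded to the nearest integer. The total error is at most $1+T/2\le T$.
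\end{IEEEproof}

We apply Thm.~\ref{thm:approx} twice, the second time to reduce the error left by the first. Fix $D\ge2$. Let $T_1,L_1$ be the numbers given by the theorem for the parameters $(s,D)$, and let $T_2,L_2$ be those for $(\lceil\log T_1\rceil,2)$. Put
\begin{equation}
j_0=\lceil\log T_2\rceil+1,\qquad \nu(k)=N_{j_0}(2^k).
\label{eqn:nu}
\end{equation}

\begin{lemma}
\label{lem:recursion}
For every positive multiple $k$ of $DL_1L_2$,
\[
\nu\Big(k+\frac kD\Big)\le T_1\,\nu\Big(\frac{2k}D\Big)+T_2\,\nu\Big(k+\frac k{2D}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Index the rows by $(x,y)\in\{0,1\}^k\times\{0,1\}^{k/D}$. Let $\pi_l$ be the $T_1$ maps of the first application, acting on $x$, and let $\pi'_l$ be the $T_2$ maps of the second, acting on $y$. Compose smallest $A_{j_0}$-seed sets with the maps
\[
(x,y)\mapsto(\pi_l(x),y)\qquad\text{and}\qquad(x,y)\mapsto(x,\pi'_l(y)).
\]
The number of resulting vectors is at most the right side of the inequality. Let $H$ be an $A_{j_0}$-closed subgroup containing them. By Lemma~\ref{lem:rules}(a), $H$ contains every function that factors through one of these maps.

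Fix $p=(x^*,y^*)$ and $1\le v\le q/2$. Write $ve_{x^*}(x)=\sum_lf_l(\pi_l(x))+g(x)$ with $|g|\le T_1$. Multiplication by $e_{y^*}(y)$ shows that $ve_p\equiv g(x)e_{y^*}(y)$ modulo $H$. Now, separately for each $x$, write
\[
g(x)e_{y^*}(y)=\sum_lf'_{l,x}(\pi'_l(y))+g'(x,y),\qquad|g'|\le T_2 .
\]
Each summand is a function of $(x,\pi'_l(y))$. So $ve_p\equiv g'$ modulo $H$, and $g'$ is $A_{j_0}$-valued. Lemma~\ref{lem:rules}(b) gives $e_p\in H$ for every $p$.
\end{IEEEproof}

\section{Decoding Rule}
\label{sec-decoding}
Let $\omega=Qx\bmod q$ be the vector of answers. For Construction~\ref{con:four}, let $\alpha_S$ and $\beta_S$ be the bits of $x$ belonging to $u_S$ and $v_S$. Expand $\omega$ in the basis $(u_S)$ and treat the sets in order of decreasing size. Once the contributions of the larger sets have been subtracted, the coordinate along $u_S$ is $\alpha_S-2\beta_S$ modulo $4$. Its two binary digits are $\alpha_S$ and $\beta_S$.

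For Construction~\ref{con:chain}, the last bit of $x$ is zero exactly when $\omega$ lies in the subgroup generated by the other columns. This is decided by solving a linear system over $\Z_q$. Subtract the contribution of the last column and repeat.

\section{Achievable Redundancy}
\label{sec-achievable}
In this section $C_q$ denotes a constant that depends only on $q$.

\begin{theorem}
\label{thm:design}
For $q=2^s\ge8$ and all $m\ge2$,
\[
\Delta_q(m)\le C_q(\log m)^{\log_3(3(q+2)/4)} .
\]
The exponent is smaller than $s-1$.
\end{theorem}
\begin{IEEEproof}
Let $h\ge0$ be the least integer with $3^hs\ge\log m$, so that $3^h\le3\log m$. Put $k=3^hs$ and $c=2^hs$. Lemma~\ref{lem:design} gives
\[
M(k,c)\le(q/2+1)^hM(s,s)\le q^2(q/2+1)^h.
\]
Starting from $N_0(1)\le1$, apply (\ref{eqn:extend}) $\lceil k/c\rceil\le2(3/2)^h$ times, adding $c$ bits each time. By monotonicity every step costs at most $M(k,c)$, and
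\[
N_0(m)\le1+2q^2\big(3(q+2)/4\big)^h .
\]
The bound follows from Lemma~\ref{lem:chain}. The last assertion is the inequality $3(2^s+2)/4<3^{s-1}$, which holds for $s\ge3$.
\end{IEEEproof}

\begin{theorem}
\label{thm:tensor}
For every $\epsilon>0$ there is an $s_0$ such that for $s\ge s_0$, $q=2^s$ and all $m\ge2$,
\[
\Delta_q(m)\le C_q(\log m)^{(3+\epsilon)\log s/\log\log s}.
\]
\end{theorem}
\begin{IEEEproof}
Use the notation of (\ref{eqn:nu}), and let $L_0=DL_1L_2$. In Lemma~\ref{lem:recursion}, the two arguments on the right are the fractions
\[
\rho_1=\frac2{D+1},\qquad\rho_2=1-\frac1{2D+2}
\]
of the argument on the left. Put
\[
\gamma=\max\Big\{\frac{\log(4T_1)}{\log((D+1)/2)},\;(2D+2)\ln(4T_2)\Big\},
\]
so that $T_1\rho_1^\gamma+T_2\rho_2^\gamma\le1/2$.

We claim that $\nu(\kappa)\le C'\kappa^\gamma$ for all integers $\kappa\ge1$, with $C'$ depending only on $s$ and $D$. Choose $\kappa_0$ so that for $\kappa\ge\kappa_0$ we have $(1+2L_0/\kappa)^\gamma\le2$ and $\rho_i(\kappa+2L_0)<\kappa$ for $i=1,2$. Choose $C'$ to cover all $\kappa<\kappa_0$. For $\kappa\ge\kappa_0$ take a multiple $k$ of $L_0$ with $\kappa\le k+k/D\le\kappa+2L_0$. Monotonicity, Lemma~\ref{lem:recursion} and induction give
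\[
\nu(\kappa)\le C'(T_1\rho_1^\gamma+T_2\rho_2^\gamma)(\kappa+2L_0)^\gamma\le C'\kappa^\gamma .
\]

Applying (\ref{eqn:double}) $j_0$ times yields $N_0(2^\kappa)=O(\kappa^{\gamma+j_0})$. With $\kappa=\lceil\log m\rceil$, Lemma~\ref{lem:chain} gives $\Delta_q(m)=O((\log m)^{\gamma+j_0})$, where the constant depends only on $s$ and $D$.

Finally let $s\to\infty$ and take $D=\lfloor\log s/(\log\log s)^3\rfloor$. Then $\log T_1\le(3+o(1))\log s$ and $T_2=O((\log s)^3)$. The first term in the definition of $\gamma$ is at most $(3+o(1))\log s/\log\log s$. The second is $O(\log s/(\log\log s)^2)$, and $j_0=O(\log\log s)$.
\end{IEEEproof}

By Lemma~\ref{lem:transfer}, both bounds also hold for $m\log q-h_{2q}(m)$. The constant in Thm.~\ref{thm:tensor} is very large, so that theorem is of interest only for fixed $q$ and growing $m$.

\section{Example Constructions}
\label{sec-examples}
\begin{example}
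For $m=7$, Construction~\ref{con:four} gives
\[
Q=\left(\begin{array}{c|c}
1000000&1100\\
0100000&1010\\
1110000&0110\\
0001000&0110\\
1001100&1011\\
0101010&1101\\
1111111&0000
\end{array}\right).
\]
Here $8\cdot2^{11}=4^7$, so Thm.~\ref{thm:overlap} holds with equality, as it does for $q=4$ whenever $m+1$ is a power of two. Adding a zero row and a zero column gives eight queries that recover $12$ bits from Hamming distances modulo $8$. No eight queries recover $13$.
\end{example}

\begin{example}
The level-1 matrix $Q_1(r)$ of~\cite{Vai} is $4$-UI, with $m=r(r+1)/2$ and $n=2m-r$. By Thm.~\ref{thm:exact} it is optimal modulo $4$ for $r=2,3,4$ and for no larger $r$. The matrix $Q_1(50)$ uses $1275$ queries for $2500$ bits. The minimum number of queries modulo $4$ is $1256$.
\end{example}

\begin{example}
For $q=8$, the level-2 matrices of~\cite{Vai} have redundancy of order $\sqrt m$, and the classical bound is $O((\log m)^2)$. Thms.~\ref{thm:overlap} and~\ref{thm:design} give $\log(m+1)\le\Delta_8(m)=O((\log m)^{1.84})$.
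\end{example}

\section{Conclusions}
\label{sec-conclusions}
For every even modulus $q\ge4$, a set of $m$ non-adaptive binary overlap queries falls short of the counting bound by at least $\log(m+1)$ bits. This bound and its analogue for distances give the exact number of recoverable bits for the overlap oracle modulo $4$ and for the Hamming oracle modulo $8$.

For fixed $q=2^s\ge8$ we have not determined the order of the redundancy. It is at least $\log m$ and at most a constant times a power of $\log m$, with an exponent that is less than $s-1$ and is $O(\log s/\log\log s)$ for large $s$. We do not know whether one exponent serves for all $s$, or whether $\Delta_8(m)=O(\log m)$.

\begin{thebibliography}{99}
\bibitem{Vai} V.~A. Vaishampayan, ``Query matrices for retrieving binary vectors based on the Hamming distance oracle,'' arXiv:1202.2794, 2012.
\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, ``On two problems of information theory,'' {\it Publ. Math. Inst. Hung. Acad. Sci.}, vol.~8, 1963.
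\bibitem{Lin65} B.~Lindstr\"om, ``On a combinatorial problem in number theory,'' {\it Canad. Math. Bull.}, vol.~8, pp.~477--490, 1965.
\bibitem{CM} D.~G. Cantor and W.~H. Mills, ``Determination of a subset from certain combinatorial properties,'' {\it Canad. J. Math.}, vol.~18, pp.~42--48, 1966.
\bibitem{Lin71} B.~Lindstr\"om, ``On M\"obius functions and a problem in combinatorial number theory,'' {\it Canad. Math. Bull.}, vol.~14, pp.~513--516, 1971.
\bibitem{Haj} G.~Haj\'os, ``\"Uber einfache und mehrfache Bedeckung des $n$-dimensionalen Raumes mit einem W\"urfelgitter,'' {\it Math. Z.}, vol.~47, pp.~427--467, 1942.
\bibitem{MOS} L.~E. Marchan, O.~Ordaz and W.~A. Schmid, ``Remarks on the plus-minus weighted Davenport constant,'' arXiv:1308.3316, 2013.
\bibitem{BM} N.~H. Bshouty and H.~Mazzawi, ``On parity check $(0,1)$-matrix over $\Z_p$,'' ECCC Report TR09-067, 2009.
\bibitem{HM} M.~Hunziker and D.~A. Meyer, ``Quantum algorithms for highly structured search problems,'' {\it Quantum Inf. Process.}, vol.~1, pp.~145--154, 2002.
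\bibitem{MP} D.~A. Meyer and J.~Pommersheim, ``Single-query learning from abelian and non-abelian Hamming distance oracles,'' arXiv:0912.0583, 2009.
\bibitem{Del} P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' {\it Philips Res. Rep. Suppl.}, no.~10, 1973.
\bibitem{Lov} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' {\it IEEE Trans. Inf. Theory}, vol.~25, pp.~1--7, 1979.
\bibitem{Kol} M.~N. Kolountzakis, ``Packing, tiling, orthogonality and completeness,'' arXiv:math/9904066, 1999.
\bibitem{GHK} P.~Gopalan, G.~Hu, S.~Kopparty, S.~Saraf, C.~Wang and S.~Yekhanin, ``Maximally recoverable codes for grid-like topologies,'' in {\it Proc. ACM-SIAM Symp. Discrete Algorithms}, 2017.
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang, ``Improved bounds for the sunflower lemma,'' in {\it Proc. 52nd ACM Symp. Theory of Computing}, pp.~624--630, 2020.
\bibitem{BCW} T.~Bell, S.~Chueluecha and L.~Warnke, ``Note on sunflowers,'' {\it Discrete Math.}, vol.~344, 2021; arXiv:2009.09327.
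\bibitem{CKR} B.~P. Cavalar, M.~Kumar and B.~Rossman, ``Monotone circuit lower bounds from robust sunflowers,'' {\it Algorithmica}, vol.~84, 2022.
\end{thebibliography}

\end{document}
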